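# A/B Testing with Hidden Subpopulations under Computational Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence A/B testing in the oblivious mode of Russac et al. (2021). Rewards are unit-variance Gaussian within each subpopulation, with means in $[-M,M]$. The learner knows the subpopulation frequencies but never sees the labels. Russac et al. prove an asymptotic lower bound $T^\star\ln(1/\delta)$ on the expected sample size, and suggest a sub-Gaussian test that may exceed it by a factor $1+M^2$. We show that this factor is optimal in polynomial time: unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient policy guarantees a factor $(1-\varepsilon)(1+M^2)$. We also determine the cost of doing better. A relaxation of Track-and-Stop attains a factor $1+\varepsilon$, with a running time that is a polynomial of degree $O(M^2+\ln(1/\varepsilon))$. Under the randomized Exponential Time Hypothesis, degree $\Omega(M^2)$ is already necessary for a factor $(1-\varepsilon)(1+M^2)$.

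## 1 Introduction

The visitors in an A/B test often come from subpopulations that respond differently. Russac et al. [12] describe four ways in which an experimenter can interact with these subpopulations, and give asymptotically optimal policies for the three in which labels are observed. In the fourth, the *oblivious* mode, each arm is a mixture with known weights. There they prove a lower bound, remark that it appears hard to evaluate and to attain, and leave open the design of a practical optimal policy. For Gaussian rewards they propose to treat the mixtures as sub-Gaussian.

This proposal can be wasteful. Take two equally frequent subpopulations with means near $-M$ and $M$. The rewards have variance about $1+M^2$, but their signs reveal the labels, and reweighting by the known frequencies brings the variance back to about $1$. With many subpopulations, the data reveal only clusters. To use the frequencies, the learner must then rule out other assignments of subpopulations to clusters that have slightly different masses. This is a packing problem.

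First, we show that this packing problem can account for the entire factor. It is NP-hard to tell whether hiding the labels costs almost nothing or almost $1+M^2$. As a consequence, under a standard complexity assumption, no efficient policy improves the worst-case ratio of the sub-Gaussian test by any constant factor. One variant and one control suffice.

Second, we show that the running-time exponent needed to overcome this barrier is of order $M^2$. A small multiple of $M^2$ gives no improvement, while a large multiple gives near-optimal sample complexity.

**Related work.** Track-and-Stop is due to Garivier and Kaufmann [6]. Work on best arm identification with contexts [10, 13, 1] assumes that the context is observed, and the sub-Gaussian test remains the baseline that ignores it [1]. We know of no earlier hardness result or near-optimal policy for the Gaussian oblivious mode. Hardness is known for evaluating regret lower bounds in Markov decision processes [2] and for maximum likelihood in multivariate Gaussian mixtures [14]. Simulating a learner to solve an NP-hard problem is a standard device; see for example [9]. Our upper bound borrows the Hermite comparison of mixtures from [15] and dynamic programming over moments from [4].

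Section 2 gives the model and the lower bounds, and Section 3 gives the matching policy. Proofs are in the appendices.

## 2 The complexity of the oblivious mode

### 2.1 Mathematical framework

There is a control arm $0$ and a variant $1$. The learner knows an integer $M\ge2$ and frequencies $\alpha_1,\dots,\alpha_J$, which are positive multiples of $1/Q$ summing to one. For $\theta\in\mathbb R^J$, let
$$G_\theta=\sum_i\alpha_i\delta_{\theta_i},\qquad \bar\theta=\sum_i\alpha_i\theta_i .$$
For a distribution $G$, let $P_G=G*\mathcal N(0,1)$, with density $p_G$, and write $\mathrm{KL}(G,G')$ for $\mathrm{KL}(P_G,P_{G'})$. In this notation a vector $\theta$ stands for $G_\theta$.

An instance is a pair $\mu=(\mu_0,\mu_1)$ of vectors in $[-M,M]^J$ with gap $\Delta=|\bar\mu_1-\bar\mu_0|>0$. Pulling arm $a$ returns a draw from $P_{\mu_a}$. After each round $t$, a policy recommends which arm has the larger mean and reports a risk $\hat\delta_t$. As in [12], it must be *safely calibrated*: on every instance and for every $\delta\in(0,1)$,
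$$\mathbb P_\mu(\exists t:\ \text{the recommendation at } t\text{ is wrong and }\hat\delta_t\le\delta)\le\delta .$$
Let $\tau_\delta=\inf\{t:\hat\delta_t\le\delta\}$. For $w\in\mathbb R_+^2$, put
$$F(w)=\min_\lambda\sum_{a=0}^1 w_a\mathrm{KL}(\mu_a,\lambda_a),\qquad \frac1{T^\star}=\max_{w_0+w_1=1}F(w),$$
where $\lambda_0,\lambda_1\in[-M,M]^J$ satisfy $(\bar\lambda_1-\bar\lambda_0)(\bar\mu_1-\bar\mu_0)\le0$. By continuity, allowing equality does not change $F$. Every policy satisfies $\mathbb E_\mu[\tau_\delta]\ge T^\star\,\mathrm{kl}(\delta,1-\delta)$ [12, Appendix B.3].

To avoid boundary effects, we measure performance on *regular* instances, those with entries in $[-M+1,M-1]$ and $\Delta\le1$. With observed labels, their characteristic time is $T_{\rm agn}=8/\Delta^2$ [12, Proposition 2]. Moreover,
$$T_{\rm agn}\le T^\star\le(1+M^2)\,T_{\rm agn}.\tag{1}$$
The left inequality follows by shifting each arm by $\Delta/2$. The right one holds because each $P_{\lambda_a}$ is $(1+M^2)$-sub-Gaussian, so that $\mathrm{KL}(\mu_a,\lambda_a)\ge(\bar\mu_a-\bar\lambda_a)^2/(2+2M^2)$.

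**Efficient policies.** A policy is a randomized algorithm that receives $(\alpha,M)$ and reads rewards digit by digit. It has *ratio* $c$ and *burn-in* $b$ if, for all regular $\mu$ and all $\delta$,
$$\mathbb E_\mu[\tau_\delta]\le c\,T^\star\ln(1/\delta)+b .$$
It is *efficient* if its first $t$ rounds take time $\mathrm{poly}(Q,M,t)$ and $b\le\mathrm{poly}(Q,M,1/\Delta)$. Some bound on $b$ is needed, since a policy could otherwise spread an exponential computation over exponentially many rounds.

**The sub-Gaussian test.** Pull the arms in turn. After $n$ pulls of each, with empirical gap $\hat\Delta_n$, recommend the empirically better arm at risk $n(n+1)\exp(-n\hat\Delta_n^2/(4+4M^2))$. The sub-Gaussian tail bound, summed over $n$, gives safe calibration. It also shows that the last $n$ with $|\hat\Delta_n-\Delta|>\varepsilon\Delta$ has polynomial expectation. By (1), this test is efficient with ratio $(1+\varepsilon)(1+M^2)$ for every fixed $\varepsilon>0$.

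### 2.2 Hardness of the characteristic time

An instance of *Packing* consists of integers $k\ge2$, $B$, and $a_1,\dots,a_n\in\{1,\dots,B\}$ with $\sum_ia_i=kB$. It is *feasible* if the $a_i$ can be split into $k$ groups of sum $B$. Bin Packing reduces to it by adding unit items. We use two facts.

- Packing is NP-hard when its numbers are written in unary [5].
- Assume the randomized Exponential Time Hypothesis (rETH). Then there is $c>0$ such that, for every large fixed $k$, no randomized algorithm solves Packing in time $O(B^{ck})$. This follows from the deterministic reduction proving [3, Theorem 1.1], which turns sparse 3-SAT on $\nu$ variables into Bin Packing with $k$ bins of capacity $2^{O(\nu/k)}\nu^{O(1)}$.

**Proposition 1.** *Fix a rational $\gamma\in(0,1/100]$. A Packing instance can be mapped to $\alpha$, $M$ and a regular $\mu$, with $\mu_1=-\mu_0$ and $\max_i|J\alpha_i-1|\le\gamma$, such that:*

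1. *If it is infeasible, then $T^\star\le(1+12\gamma)T_{\rm agn}$.*
2. *If it is feasible, then some instance $\lambda=(\lambda_0,-\lambda_0)$ with the opposite answer satisfies*
$$T^\star\ge1/\mathrm{KL}(\mu_0,\lambda_0)\ge(1-6\gamma)(1+M^2)T_{\rm agn}.$$

*The running time, $Q$, $M$ and $1/\Delta$ are polynomial in $kB$. Also $J\ge kB$, and $M$ can be made larger than any given constant.*

*Furthermore, there is $c_\gamma>0$ such that any fixed $M$ can be used when $k\le c_\gamma M^2$. The coefficients of the polynomials then depend on $M$, but their degrees do not.*

Appendix A contains the proof. It follows that (1) is the best polynomial-time approximation of $T^\star$ in terms of $M$, unless $\mathsf P=\mathsf{NP}$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish regular instances with $T^\star\le(1+\varepsilon)T_{\rm agn}$ from those with $T^\star\ge(1-\varepsilon)(1+M^2)T_{\rm agn}$. This holds even when $Q$, $M$ and $1/\Delta$ are polynomial in $J$ and all frequencies lie in $[(1-\varepsilon)/J,(1+\varepsilon)/J]$.*

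### 2.3 Consequences for the sample complexity

A policy need not compute $T^\star$. However, its stopping time reveals enough about $T^\star$ to decide Packing.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

1. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient policy has ratio $(1-\varepsilon)(1+M^2)$ for all large $M$.*
2. *Under rETH, there is $c_\varepsilon>0$ such that the following holds for every large fixed $M$. If a policy has ratio $(1-\varepsilon)(1+M^2)$, running time $O((Qt)^p)$ and burn-in $O((Q/\Delta)^q)$, with $p,q\ge1$, then $pq\ge c_\varepsilon M^2$.*

The proof is in Appendix B.

## 3 Algorithms

We now match the second bound by running Track-and-Stop on a larger model, in which the frequencies constrain only a few moments. For an integer $W\ge M$, let $m_s(G)=\int(u/W)^s\,dG(u)$. The next lemma shows that little is lost.

**Lemma 1.** *There is an absolute integer constant $C$ such that the following holds with $d=CW^2$. Let $\theta\in[-M+1,M-1]^J$, $\lambda\in[-M,M]^J$ and $\Delta\in(0,1]$. Let $G'$ be a distribution on $[-M,M]$ with*
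$$\mathrm{KL}(\theta,G')\le\Delta^2,\qquad \max_{s\le d}|m_s(G')-m_s(G_\lambda)|\le2^{-d}\Delta .$$
*Then some $\lambda'\in[-M,M]^J$ satisfies $\bar\lambda'=\bar\lambda$ and $\mathrm{KL}(\theta,\lambda')\le\mathrm{KL}(\theta,G')+e^{-W^2}\Delta^2$.*

It is essential that $d$ does not depend on $\Delta$. For fixed $M$, approximating arbitrary mixtures to accuracy $\Delta$ takes order $\ln(1/\Delta)/\ln\ln(1/\Delta)$ moments [11], which would give only quasi-polynomial time. The proof, in Appendix C, uses a dichotomy. Either $G_\theta$ is close to having few atoms, and its low moments control the others, or moving its atoms can imitate the least favorable perturbation.

**The relaxation.** Given $\varepsilon$, set $\gamma=\varepsilon/24$. Let $W\ge M$ be the least integer with $e^{-W^2}\le\gamma/(8+8M^2)$. At round $t$, put $\eta_t=2^{-d}/t$ and $\Gamma_t=\eta_t\mathbb Z\cap[-M,M]$.

The *signature* $(c_s)_{1\le s\le d}$ of $\lambda\in\Gamma_t^J$ is obtained by rounding each $\alpha_i(\lambda_i/W)^s$ to the nearest multiple of $\eta_t/J$ and summing over $i$. Let $\mathcal G_t(\lambda)$ be the polytope of distributions $G'$ on $\Gamma_t$ with $|m_s(G')-c_s|\le\eta_t$ for all $s\le d$. It contains $G_\lambda$. For a reward distribution $P$, define
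$$D_t(P,\lambda)=\max_{G\text{ on }\Gamma_t}\int\ln p_G\,dP-\max_{G'\in\mathcal G_t(\lambda)}\int\ln p_{G'}\,dP .$$

**The recommendation.** Let $N_a(t)$ and $\hat P_a$ be the sample count and empirical distribution of arm $a$. Recommend according to the difference of the empirical means, computed to accuracy $1/t$. Let
$$F_t(w)=\min_{\lambda}\sum_a w_aD_t(\hat P_a,\lambda_a),$$
where the minimum is over $\lambda_0,\lambda_1\in\Gamma_t^J$ for which the recommended arm is not strictly better.

**The threshold.** Compute $\Lambda(t)\in[F_t(N(t))-1,\,F_t(N(t))]$ and report
$$\hat\delta_t=\min\{1,\exp(11M^2\sqrt t\ln(t+1)-\Lambda(t))\}.$$

**The sampling rule.** Let $w(t)$ maximize $F_t$ over the simplex to within $1/t$, with $w(0)=(\frac12,\frac12)$. At round $t+1$, pull an arm maximizing
$$\sum_{s=0}^t\big((1-\gamma)w_a(s)+\gamma/2\big)-N_a(t).$$

A round is *skipped*, meaning that $\hat\delta_t=1$ and $w(t)=(\frac12,\frac12)$, if $t=1$ or if the rewards $X_s$ are too large. For $t\ge2$ we use any numerical test that skips when $\sum_{s\le t}|X_s|>3Mt$ and does not skip when this sum is at most $2Mt$.

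**Theorem 3.** *For every $\varepsilon\in(0,1)$, this policy is safely calibrated. On every regular instance and for every $\delta\in(0,1)$,*
$$\mathbb E_\mu[\tau_\delta]\le(1+\varepsilon)\,T^\star\ln(1/\delta)+\big(M/(\varepsilon\Delta)\big)^{O(1)} .$$
*Its first $t$ rounds take time $(2^dJt)^{O(d)}\,\mathrm{polylog}(Q)$, where $d=O(M^2+\ln(1/\varepsilon))$.*

The proof is in Appendix D. For fixed $\varepsilon$, the exponents of Theorem 2 are here $p=O(M^2)$ and $q=O(1)$, so that bound is tight.

## 4 Conclusion

In the Gaussian oblivious mode, the best ratio available to efficient policies is $1+M^2$ up to a factor $1\pm\varepsilon$, and the sub-Gaussian test attains it. Any constant improvement requires an exponent of order $M^2$, which also suffices for ratio $1+\varepsilon$. The lower bounds rest on the stated complexity assumptions and concern worst-case frequencies; they do not cover exactly uniform or random ones. The policy of Section 3 determines the exponent but is not intended for practical use.

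## References

[1] A. M. Abouei, M. Shahverdikondori, E. Emamjomeh, N. Kiyavash. Best arm identification with unknown post-action context distribution. arXiv:2611.33024, 2026.

[2] V. Boone, O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

[3] K. Bringmann, A. Dürr, K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[4] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 2015.

[5] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[7] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

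[9] D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. COLT, 2022.

[10] M. Kato, K. Ariu. The role of contextual information in best arm identification. arXiv:2106.14077, 2021.

[11] Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[12] Y. Russac, C. Katsimerou, D. Bohle, O. Cappé, A. Garivier, W. M. Koolen. A/B/n testing with control in the presence of subpopulations. NeurIPS, 2021.

[13] M. Shahverdikondori, A. M. Abouei, A. Rezaeimoghadam, N. Kiyavash. Pure exploration beyond reward feedback: the role of post-action context. arXiv:2502.03061.

[14] C. Tosh, S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *JMLR*, 2018.

[15] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

## Appendix

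Throughout, $\xi$ is standard normal with density $\phi$. The Hermite polynomials $H_s$ satisfy $\mathbb EH_s(\xi)^2=s!$ and $\mathbb EH_s(u+\xi)=u^s$. We use the following standard facts.

- **Hypercontractivity** [8]: $\|p(\xi)\|_4\le3^{n/2}\|p(\xi)\|_2$ for polynomials $p$ of degree $n$.
- **Donsker–Varadhan:** $\mathrm{KL}(P,P')\ge\mathbb E_Pf-\ln\mathbb E_{P'}e^f$.
- **(F1)** For $G,G'$ on $[-M,M]$, the function $\ln(p_G/p_{G'})$ is $2M$-Lipschitz, because its derivative is a difference of posterior means.
- **(F2)** Moving the atoms of $G$ by at most $\eta$ within $[-M,M]$ changes $\ln p_G(x)$ by at most $\eta(|x|+M)$.

## A Hard instances: proof of Proposition 1

### A.1 Items and bins

Subpopulations will be items and clusters will be bins. Start from the following arrangement.

| Bin | Content |
|---|---|
| left | a *marked* item of value $kB$, $k-1$ items of value $0$, ballast |
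| each of $k$ middle bins | one item of value $B$, $n-1$ items of value $0$ |
| right | items of values $a_1,\dots,a_n$, ballast |

The two outer bins hold equally many ballast items. Each has value $U$, one more than the total value of the non-ballast items. A *repacking* is a reassignment that preserves the number of items and the total value of every bin.

**Lemma 2.** *If the Packing instance is feasible, some repacking puts the marked item in the right bin. Otherwise, every repacking leaves it in the left bin.*

*Proof.* Given a solution, put its groups in the middle bins. Move the $k$ items of value $B$ from the middle to the left, and the marked item to the right. Restore the counts with the items of value $0$.

Conversely, a repacking preserves the number of ballast items in each bin, since this is the integer part of the bin's value divided by $U$. We may therefore ignore ballast. The marked item is too large for a middle bin. If it lies on the right, its companions there have value $0$. The left bin then holds $k$ items of value at most $B$ and total $kB$, so each has value $B$. The positive values remaining for the middle bins are $a_1,\dots,a_n$, which gives a solution. ∎

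### A.2 Positions of the bins

Write $\tilde f(u)=\mathbb Ef(u+\xi)$. A finite set $Z$ with $\{-R,R\}\subseteq Z\subseteq[-R,R]$ is a *$D$-ruler* if there are functions $f$, $(f_z)_{z\in Z}$ and $g$, bounded in absolute value by $D$, such that:

- **(R1)** $\tilde f=0$ on $Z$, and $\tilde f(u)\ge\min(1,\mathrm{dist}(u,Z)^2)$ for all $u$.
- **(R2)** $\tilde f_z(z')=\mathbf 1\{z=z'\}$ for $z,z'\in Z$.
- **(R3)** $\tilde g'=1$ and $\tilde g''=0$ on $Z$, and $\mathbb Eg(\pm R+\xi)^2\le1+\gamma$.

**Lemma 3.** *Let $L\ge1/\gamma$ be an integer, sufficiently large in terms of $\gamma$.*

*(a) The set $2L\{-k,\dots,k\}$ is an $O(L^2k)$-ruler.*

*(b) If $R\ge L\sqrt{|Z|}$, then $Z$ is a $D$-ruler for some finite $D$.*

*Proof.* (a) Let $\ell_j(u)=\mathrm{sinc}^2(u/L-j)$, where $\mathrm{sinc}(x)=\sin(\pi x)/(\pi x)$. Then $\sum_{j\in\mathbb Z}\ell_j=1$. Also $\ell_j(u)=\mathbb E\cos(\Omega(u-jL))$, with $\Omega$ triangular on $[-2\pi/L,2\pi/L]$. Hence
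$$f_z(x)=\mathbb E\big[e^{\Omega^2/2}\cos(\Omega(x-z))\big]$$
is bounded by $2$ and has $\tilde f_z=\ell_{z/L}$, which gives (R2).

Take $f=3L^2(1-\sum_{z\in Z}f_z)$, so that $\tilde f=3L^2\sum_{jL\notin Z}\ell_j$. Let $j$ be an integer nearest to $u/L$, at distance $y$. If $jL\notin Z$, then $\ell_j(u)\ge4/\pi^2$. Otherwise $\mathrm{dist}(u,Z)=Ly$, and the odd integer $j'$ at distance $1-y$ has $\ell_{j'}(u)\ge4y^2/\pi^2$. This gives (R1).

With $\omega=\pi/L$, take $g(x)=e^{\omega^2/2}\sin(\omega x)/\omega$. Then $\tilde g(u)=\sin(\omega u)/\omega$ and $\mathbb Eg(\pm R+\xi)^2=\sinh(\omega^2)/\omega^2$, which gives (R3).

(b) Let $\psi$ be the $\mathcal N(0,2)$ density, $n=|Z|$ and $\Pi(u)=\prod_{z\in Z}(u-z)$. We have
$$\widetilde{H_s\phi}=2^{-s/2}H_s(\cdot/\sqrt2)\,\psi.\tag{2}$$
So every polynomial multiple of $\psi$ is the smoothing of a bounded function. By Hermite interpolation, such smoothings realize any values and first two derivatives on $Z$. This gives (R2).

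For (R1), choose a polynomial $p$ such that $p\psi$ has value $1$ and derivative $0$ on $Z$. Take $\tilde f=2(1-p\psi)+A\Pi^2\psi$ with $A\ge0$. Outside a fixed compact set, $\tilde f\ge1$. On that set, $|1-p\psi|$ is at most, and $\Pi^2\psi$ at least, a positive constant times $\mathrm{dist}(\cdot,Z)^2$. So a large $A$ works.

For (R3), expand
$$\Pi^2\Big/\!\int\Pi^2\psi=\sum_{s\le2n}c_sH_s(\cdot/\sqrt2)/\sqrt{s!}.$$
Here $c_0=1$, and $\sum c_s^2\le9^n$ by hypercontractivity. Let $q=\sum c_s2^{s/2}H_s/\sqrt{s!}$ and $\Psi(x)=\int_{-\infty}^xq\phi$. Since $\|q(\xi)\|_2\le6^n$ and $\int q\phi=1$, Cauchy–Schwarz gives
$$|\Psi(x)-\mathbf 1\{x>0\}|\le6^ne^{-x^2/4}.$$
Set $g_0(x)=x-R(2\Psi(x)-1)$. By (2), $\tilde g_0'-1$ is a multiple of $\Pi^2\psi$, so the derivative conditions hold. For large $L$,
$$\|g_0(\pm R+\xi)\|_2\le1+4R\,6^ne^{-R^2/8}<\sqrt{1+\gamma}.$$
Finally, replace $g_0$ by $g_0\mathbf 1_{[-T,T]}$. The errors in the finitely many derivative conditions vanish as $T\to\infty$. They can be corrected by a vanishing linear combination of fixed bounded functions, which gives $g$. ∎

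### A.3 The instance

Take a $D$-ruler $Z$ with at least $k+2$ rational points, and let $M=R+2$. We use Lemma 3(a) in general. For fixed $M$ we use Lemma 3(b) with $|Z|=k+2$, which applies when $k\le c_\gamma M^2$ for $c_\gamma=1/(8L^2)$. In both cases $R\ge1/\gamma$. Place the left bin at $-R$, the right bin at $R$, and the middle bins at other distinct points of $Z$. Unused points are empty bins.

Let $N=\lceil\max(kB,R,D)\rceil$, and put $N^6$ ballast items in each outer bin. An item of value $v$ gets *size* $U'+v$, where $U'$ is one more than the total value of all items. The total size of a bin then determines both its count and its value.

Let $S$ be the sum of all sizes, so that $2N^6\le S\le N^{O(1)}$. Set
$$\eta=S^{-10},\qquad \alpha_i=(1-\eta)\frac{\mathrm{size}(i)}S+\eta\,\mathbf 1\{i\text{ is marked}\}.$$
Sizes differ by a factor at most $1+N^{-6}$, so $|J\alpha_i-1|\le\gamma$. Also $\alpha_i\ge1/S$, and the non-ballast items have total frequency at most $\rho=3N^{-4}$.

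Let $\theta_i$ be the position of the initial bin of item $i$, so that $|\bar\theta|\le\rho R\le1/2$. Define
$$s=2\eta/R,\qquad \Delta=2s(1+R^2)\le S^{-9},\qquad \mu_0=\theta-\bar\theta-\Delta/2,\qquad\mu_1=-\mu_0 .$$
This instance is regular and has gap $\Delta$. The claimed size bounds hold with $Q=S^{11}$.

**Feasible case.** Let $\theta'$ list the positions after the repacking of Lemma 2. Then $G_{\theta'}=G_\theta+\eta(\delta_R-\delta_{-R})$, so $\theta'+s$ has weighted mean $\bar\theta+\Delta/2$. Let $b_\pm$ be the masses of $G_\theta$ at $\pm R$. Both $b_+$ and $b_--\eta$ are at least $(1-\rho)/2$. Revealing the bin can only increase the divergence, so
$$\begin{aligned}\mathrm{KL}(\theta,\theta'+s)&\le-b_+\ln(1+\eta/b_+)-b_-\ln(1-\eta/b_-)+\frac{s^2}2\\&\le\frac{\eta^2}{2b_+}+\frac{\eta^2}{2(b_--\eta)}+\frac{s^2}2\le\frac{\Delta^2}{8(1-\rho)(1+R^2)}.\end{aligned}$$
Moreover, $(1-\rho)(1+R^2)\ge(1-5\gamma)(1+M^2)$. Take $\lambda_0=\theta'+s'-\bar\theta-\Delta/2$, with $s'$ slightly above $s$. By reflection, both arms have divergence $\mathrm{KL}(\mu_0,\lambda_0)$, and claim 2 follows.

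**Infeasible case.** Let $\lambda\in\mathbb R^J$ satisfy $\mathrm{KL}(\theta,\lambda)\le\Delta^2$. Write $\lambda_i=z_i+e_i$, with $z_i$ a nearest point of $Z$. By Pinsker's inequality, the expectations under $P_\theta$ and $P_\lambda$ of a bounded function differ by at most $2\Delta$ times its supremum norm.

Applied to (R1), this gives $\sum_i\alpha_i\min(1,e_i^2)\le S\Delta$. Hence
$$e_i^2\le S^2\Delta\le S^{-7}.$$
Each $\tilde f_z$ is $D$-Lipschitz. By (R2), the assignment $i\mapsto z_i$ therefore changes the frequency of each bin by at most $S\Delta+DS^{-7/2}\le S^{-2}$. It changes the total size of each bin by at most $S(S^{-2}+\eta)/(1-\eta)<1$, so it is a repacking. By Lemma 2, the marked item stays on the left. Thus every bin keeps *exactly* its frequency.

It follows that $\bar\lambda-\bar\theta=\sum_i\alpha_ie_i$ and
$$\mathbb E_\lambda g-\mathbb E_\theta g=\sum_i\alpha_i\big(\tilde g(z_i+e_i)-\tilde g(z_i)\big).$$
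By (R3) and $|\tilde g'''|\le\sqrt6D$, these two quantities differ by at most $DS^3\Delta^{3/2}\le\gamma\Delta$. Also,
$$\mathbb E_\lambda g^2\le1+\gamma+\rho D^2+2D^2\Delta\le1+3\gamma.$$
Donsker–Varadhan and Bernstein's bound on the moment generating function give
$$|\mathbb E_\lambda g-\mathbb E_\theta g|\le\sqrt{2\,\mathrm{KL}(\theta,\lambda)\,\mathbb E_\lambda g^2}+D\,\mathrm{KL}(\theta,\lambda).$$
Therefore
$$|\bar\lambda-\bar\theta|\le\sqrt{2(1+3\gamma)\mathrm{KL}(\theta,\lambda)}+2\gamma\Delta.\tag{3}$$

By translation and reflection, (3) applies to both arms. Consider an alternative with divergences $K_0,K_1$. Its two mean shifts total at least $\Delta$. If both $K_a\le\Delta^2$, then (3) gives
$$\frac{K_0+K_1}2\ge\frac{(1-4\gamma)^2\Delta^2}{8(1+3\gamma)}\ge\frac{\Delta^2}{8(1+12\gamma)}.$$
This also holds when some $K_a>\Delta^2$. Claim 1 follows by taking $w=(\frac12,\frac12)$. ∎

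## B Efficient policies: proof of Theorem 2

We may assume that $\varepsilon$ is rational. Apply Proposition 1 with $\gamma=\varepsilon/100$. Choose $\delta$ to be a power of $1/2$ such that $\ell=\ln(1/\delta)$ just exceeds both $b/\gamma$ and $C_\varepsilon M^6/\Delta^2$. Here $b$ is the assumed bound on the burn-in and $C_\varepsilon$ is a large constant. Put
$$T=(1+M^2)T_{\rm agn}\,\ell,\qquad t=\lfloor(1-\varepsilon/4)T\rfloor .$$

In the infeasible case,
$$\mathbb E_\mu[\tau_\delta]\le\big((1-\varepsilon)(1+12\gamma)+\gamma\big)T\le(1-\varepsilon/2)T.$$
Markov's inequality gives $\mathbb P_\mu(\tau_\delta\le t)\ge\varepsilon/4$.

In the feasible case, let $Y$ be the log-likelihood ratio of $\mu$ to $\lambda$ after $t$ rounds. By reflection, its increments are i.i.d. whichever arms are pulled. Its mean is at most $\ell(1-25\gamma)/(1-6\gamma)\le(1-2\gamma)\ell$. By (F1), its variance is at most $4M^2(1+M^2)t$. The answer that is correct for $\mu$ is wrong for $\lambda$. Safe calibration under both instances, a change of measure and Chebyshev's inequality give
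$$\mathbb P_\mu(\tau_\delta\le t)\le\delta+e^{(1-\gamma)\ell}\delta+\mathbb P_\mu\big(Y>(1-\gamma)\ell\big)\le2e^{-\gamma\ell}+\frac{32M^2(1+M^2)^2}{\gamma^2\Delta^2\ell}\le\frac\varepsilon8 .$$

A constant number of simulations of $t$ rounds therefore decides Packing with bounded error. The digits read by the policy can be sampled to within total variation $\varepsilon/100$ with polynomial overhead.

For part 1, the total time is polynomial in $kB$, so $\mathsf{NP}\subseteq\mathsf{BPP}$. For part 2, take $k=\lfloor c_\gamma M^2\rfloor$. Then $t=O(B^{O(q)})$ and the total time is $O(B^{O(pq)})$, with absolute constants in the exponents. Under rETH this forces $pq=\Omega(k)$. ∎

## C The moment relaxation: proof of Lemma 1

For distributions on $[-W,W]$, let $\|G-G'\|=\sup_s16^{-s}|m_s(G-G')|$. The letter $A$ denotes a factor $e^{O(W^2)}$ that may change from line to line. We first show, with absolute implied constants, that
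$$\mathrm{KL}(G,G'')\le\mathrm{KL}(G,G')+A\,\|G-G''\|\,\|G'-G''\|,\tag{4}$$
$$|m_s(G-G')|\le A\,(\sqrt{3s}/W)^s\sqrt{\mathrm{KL}(G,G')}.\tag{5}$$

Write $p,p',p''$ for the three mixture densities. Since $\ln x\le x-1$,
$$\int p\ln(p'/p'')\le\int(p-p'')(p'-p'')/p''.$$
Next, $p-p''=\phi\sum_sW^sm_s(G-G'')H_s/s!$. The bound $\phi/p''\le e^{W|x|+W^2/2}$, Cauchy–Schwarz and hypercontractivity give $\int\phi^2H_s^2/p''\le e^{2W^2}3^ss!$. Hence
$$\Big(\int\frac{(p-p'')^2}{p''}\Big)^{1/2}\le e^{W^2}\|G-G''\|\sum_s\frac{(16\sqrt3\,W)^s}{\sqrt{s!}}\le A\|G-G''\| .$$
The same holds for $p'$, and Cauchy–Schwarz gives (4).

For (5), write $W^sm_s(G-G')=\int H_s(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$. Apply Cauchy–Schwarz, using $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(G,G')$ and the hypercontractive bound $\int H_s^2(p+p')\le2e^{W^2/2}3^ss!$.

Now let $G=G_\theta$ and $r=C_1W^2$. The integer $C_1$ is chosen in Case 2, and $C\ge2C_1$ is then chosen in Case 1. Define
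$$h=\min\Big\{\int q^2\,dG:\ q\text{ a real polynomial},\ \deg q<r,\ \max_{[-W,W]}|q|=1\Big\}\le1 .$$

**Case 1: $h\le2^r\Delta$.** Here $A$ may depend on $C_1$, but not on $C$. Work in the variable $y=u/W$, and let $q$ attain $h$.

For each complex root $y_j$ of $q$, let $y_j'$ be its nearest point in $[-1,1]$. For $y\in[-1,1]$, the distance $|y-y_j|$ is at least both $|y-y_j'|$ and $|y_j-y_j'|$. Therefore
$$4|y-y_j|\ge|y-y_j'|\,(2+|y_j-y_j'|)\ge|y-y_j'|\max_{|z|\le1,\ z\in\mathbb R}|z-y_j| .$$
So $q_0=\prod_j(y-y_j')$ satisfies $|q_0|\le4^r|q|$ on $[-1,1]$, and $\int q_0^2\,dG\le A\Delta$.

By (5) and the hypotheses, the moments of $G'$ and $G_\lambda$ up to order $2r$ are within $A\Delta$ of those of $G$. The coefficients of $q_0^2$ have absolute sum at most $4^r$. Thus $q_0^2$ also has integral at most $A\Delta$ under $G'$ and $G_\lambda$.

Interpolate $y^s$ in Newton form at the roots $z_1,\dots,z_{2j}$ of $q_0^2$, listed with multiplicity:
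$$y^s=\sum_{l<2j}c_l\prod_{i\le l}(y-z_i)+c(y)\,q_0(y)^2 .$$
The divided differences $c_l$ and $c(y)$ are bounded by $\max_l\binom sl\le2^s$ on $[-1,1]$. Integrating shows that, for *every* $s$, the $s$-th moments of $G$, $G'$ and $G_\lambda$ differ by at most $2^sA\Delta$.

Consequently $\|G-G_\lambda\|\le A\Delta$. Treating $s\le d$ and $s>d$ separately gives $\|G'-G_\lambda\|\le2^{-d}A\Delta$. By (4), the choice $\lambda'=\lambda$ works once $C$ is large enough.

**Case 2: $h>2^r\Delta$.** Now $\Delta<2^{-r}$, and $A$ depends on neither $C_1$ nor $C$. Thus $C_1$ can be chosen so that each factor $A2^{-r}$ below is at most $e^{-W^2}$.

Let $m=\bar\theta$, let $V\le1+W^2$ be the variance of $P_G$, and put $x=\bar\lambda-m$ and $\kappa=x/V$. By (5), the mean and variance of $P_{G'}$ are within $A\Delta$ of $m$ and $V$. Its mean is also within $W2^{-d}\Delta$ of $m+x$. In particular, $|\kappa|\le|x|\le A\Delta\le1$.

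*Comparison with an exponential tilt.* Define $G^\kappa$ by
$$\int f\,dG^\kappa=\frac{\int f(u+\kappa)e^{\kappa u}\,dG(u)}{\int e^{\kappa u}\,dG(u)}.$$
It is supported on $[-M,M]$, and $p_{G^\kappa}(y)\propto e^{\kappa y}p_G(y)$. The cumulant generating functions of our mixtures have third derivative at most $8W^3$ in absolute value. Hence $\mathrm{KL}(G,G^\kappa)\le\kappa^2V/2+A\Delta^3$. Donsker–Varadhan with $f(y)=-\kappa y$ gives $\mathrm{KL}(G,G')\ge\kappa x-\kappa^2V/2-A2^{-r}\Delta^2$. Since $\kappa x=\kappa^2V$,
$$\mathrm{KL}(G,G^\kappa)\le\mathrm{KL}(G,G')+A2^{-r}\Delta^2.\tag{6}$$

Let $f_s(u)=(u/W)^s$, and define
$$\mathcal L(f)=\int\Big[f(u)+(u-m)\int_m^uf\Big]\,dG(u).$$
This functional is positive and $\mathcal L(1)=V$. So $|\mathcal L(f)|\le V\|f\|_\infty$, with the norm taken on $[-W,W]$. The map $z\mapsto m_s(G^z)$ has derivative $\mathcal L(f_s')$ at $0$, and its second derivative is bounded by $A2^s$ on $[-1,1]$. Therefore
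$$|m_s(G^\kappa-G)-\kappa\mathcal L(f_s')|\le A2^s\Delta^2,\qquad\|G^\kappa-G\|\le A\Delta.\tag{7}$$

*Imitating the tilt without changing the weights.* Since $h>0$, there is a polynomial $v$ of degree less than $r$ with $\int vq\,dG=\mathcal L(q)$ whenever $\deg q<r$. From
$$h\|v\|_\infty^2\le\int v^2\,dG=\mathcal L(v)\le V\|v\|_\infty$$
we get $\|v\|_\infty\le V/h$ and $\int v^2dG\le V^2/h$.

Set $\lambda_i'=\theta_i+\kappa v(\theta_i)$. Each atom moves by at most $|x|/h\le A2^{-r}\le1$, so $\lambda'\in[-M,M]^J$. Moreover, $\bar\lambda'=m+\kappa\mathcal L(1)=\bar\lambda$. Taylor's formula gives
$$\Big|m_s(G_{\lambda'}-G)-\kappa\int vf_s'\,dG\Big|\le s^2x^2/h\le As^22^{-r}\Delta.\tag{8}$$

Let $q_s$ be the $L^2(G)$ projection of $f_s'$ onto polynomials of degree less than $r$. Then $\int vf_s'\,dG=\mathcal L(q_s)$, and $q_s=f_s'$ when $s\le r$.

In general, $f_s'-q_s$ has at least $r$ distinct zeros in $[-W,W]$. Indeed, suppose it changes sign fewer than $r$ times there. Multiply it by the monic polynomial with these sign changes as roots. The product has constant sign and zero $G$-integral, so $f_s'-q_s$ vanishes on the support of $G$. That support has at least $r$ points because $h>0$.

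For $s>r$, the interpolation remainder formula now gives
$$\|f_s'-q_s\|_\infty\le\frac{(2W)^r}{r!}\|f_s^{(r+1)}\|_\infty\le s\,2^r\binom{s-1}r\le8^s .$$
Combining this with (7) and (8),
$$|m_s(G_{\lambda'}-G^\kappa)|\le A\,8^s\Delta\,\big(2^{-r}+\mathbf 1\{s>r\}\big).$$
Hence $\|G_{\lambda'}-G^\kappa\|\le A2^{-r}\Delta$ and $\|G_{\lambda'}-G\|\le A\Delta$. By (4) and (6), $\mathrm{KL}(G,\lambda')\le\mathrm{KL}(G,G')+A2^{-r}\Delta^2$, as required. ∎

## D Near-optimality: proof of Theorem 3

**Safe calibration.** Suppose the recommendation at time $t$ is wrong and $\hat\delta_t\le\delta$. The round is not skipped, so $\sum_{s\le t}(|X_s|+M)\le4Mt$.

Round the entries of the truly better arm up to $\Gamma_t$, and those of the other arm down. The resulting pair is admissible in $F_t$. By (F2),
$$\Lambda(t)\le4M+\max_{G_0,G_1}\sum_{s\le t}\ln\frac{p_{G_{A_s}}(X_s)}{p_{\mu_{A_s}}(X_s)},$$
where $A_s$ is the arm pulled at round $s$ and $G_0,G_1$ range over distributions on $\Gamma_t$.

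Let $n=\lceil\sqrt t\rceil$. Move the atoms of each $G_a$ to the midpoints of $n$ equal subintervals of $[-M,M]$. By (F2), this costs at most $4M^2\sqrt t$ in total. Then replace the weights $g_j$ by $\lceil tg_j\rceil/\sum_l\lceil tg_l\rceil\ge g_j/(1+n/t)$, which costs at most $n$.

The resulting pair belongs to a deterministic set of at most $(t+1)^{2n}$ pairs. By the choice of threshold, its log-likelihood ratio against $\mu$ is at least $\ln(1/\delta)+(2n+2)\ln(t+1)$. Each fixed likelihood ratio has expectation one. Markov's inequality and a union bound give total probability at most $\delta\sum_{t\ge1}(t+1)^{-2}\le\delta$.

**Accuracy of $F_t$.** Let $\mu$ be regular and put $\zeta=\gamma/(2MT^\star)$. For $n$ draws from an arm with distribution function $\Phi$, the Wasserstein-1 error is $\int|\hat\Phi_n-\Phi|$. By the Minkowski and Marcinkiewicz–Zygmund inequalities, its $L^6$ norm is
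$$O(n^{-1/2})\int\big(\Phi(1-\Phi)\big)^{1/6}=O(Mn^{-1/2}).$$
Let $n^*$ be the last $n$ at which this error exceeds $\zeta$ for either arm, or $0$ if there is none. Then
$$\mathbb En^*\le\sum_n n\cdot O\big((M/\zeta)^6n^{-3}\big)=O\big((M/\zeta)^6\big).$$

By induction, the sampling rule keeps each count within $1/2$ of its cumulative target. In particular, $N_a(t)\ge(\gamma t-1)/2$. Put
$$t_0=\big\lceil2\max(n^*+1,\,MT^\star)/\gamma\big\rceil .$$
For $t\ge t_0$, both Wasserstein errors and $1/t$ are at most $\zeta<\Delta/3$. So the recommendation is correct and the round is not skipped. We claim that, on the simplex,
$$|F_t(w)-F(w)|\le3\gamma/T^\star.\tag{9}$$

By (F1), replacing $\hat P_a$ by $P_{\mu_a}$ changes $D_t$ by at most $2M\zeta=\gamma/T^\star$. By (F2), rounding a mixing distribution to $\Gamma_t$ changes its expected log-density under $P_{\mu_a}$ by at most $2M/t\le\gamma/T^\star$. Hence
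$$-2\gamma/T^\star\le D_t(\hat P_a,\lambda_a)-\min_{G'\in\mathcal G_t(\lambda_a)}\mathrm{KL}(\mu_a,G')\le\gamma/T^\star.\tag{10}$$
The upper bound in (9) follows by rounding a minimizer in $F(w)$ to the grid, in the directions that keep it an alternative.

For the lower bound, take an admissible grid pair $\lambda$ and $G_a'\in\mathcal G_t(\lambda_a)$, and let $K_a=\mathrm{KL}(\mu_a,G_a')$. If some $K_a>\Delta^2$, shifting arm $a$ alone by $\Delta$ shows that $F(w)\le w_a\Delta^2/2\le w_aK_a$. Otherwise Lemma 1 applies to both arms, because $2\eta_t\le2^{-d}\Delta$, and produces an alternative. In either case,
$$F(w)\le\sum_aw_aK_a+e^{-W^2}\Delta^2 .$$
The last term is at most $\gamma/T^\star$ by (1). With (10), this proves (9).

**Sample complexity.** For $t\ge t_0$, (9) gives $F(w(t))\ge(1-7\gamma)/T^\star$. Tracking gives $N(t)\ge(1-\gamma)\sum_{t_0\le s<t}w(s)$ coordinatewise. The function $F$ is nondecreasing, homogeneous and superadditive, so
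$$F_t(N(t))\ge F(N(t))-\frac{3\gamma t}{T^\star}\ge\frac{(1-11\gamma)t-t_0}{T^\star}.$$
For some $t_1=(MT^\star/\gamma)^{O(1)}$, we have $1+11M^2\sqrt t\ln(t+1)\le(\gamma t+t_1)/T^\star$ for all $t$. Therefore
$$\tau_\delta\le1+\frac{T^\star\ln(1/\delta)+t_0+t_1}{1-12\gamma}.$$
Take expectations, and use (1) and $1/(1-12\gamma)\le1+\varepsilon$.

**Run time.** There are at most $(5J/\eta_t)^d$ signatures, and the same bound holds for their partial sums over $i$. Dynamic programming over $i=1,\dots,J$ lists the attainable signatures, each with its largest and smallest value of $\bar\lambda$. This determines which pairs of signatures are admissible in $F_t$.

The quantity $D_t$ depends on $\lambda$ only through its signature. Evaluating it requires maximizing a concave function over explicit rational polytopes of dimension $O(M2^dt)$. In a round that is not skipped, the gradients are bounded by $e^{\mathrm{poly}(M,t)}$, so the ellipsoid method [7] reaches the required accuracy in polynomial time. Finally, $F_t$ is a minimum of explicitly listed linear functions, and maximizing it is a linear program. The total time is $(2^dJt)^{O(d)}\,\mathrm{polylog}(Q)$. ∎
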